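# Normal Classes for Which the Quadratic Support Vector Machine Attains Minimum Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum risk boundary between two equally likely normal classes is a quadric, and a support vector machine with the second-degree polynomial kernel can represent every quadric. We ask for which pairs of classes the machine converges to that boundary. For the hinge loss and the squared hinge loss, in every dimension, we prove that this can happen in only two situations. Either the covariance matrices are equal, or the means are equal and $\Sigma_2^{-1}\Sigma_1$ has exactly one distinct eigenvalue above $1$ and exactly one below $1$. For classes with different means, the machine is therefore Bayes consistent if and only if the boundary is flat. The second situation does occur, even without symmetry: all but finitely many choices of the two multiplicities are realized by a pair on which the machine is consistent.

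**Key words.** support vector machines, polynomial reproducing kernels, minimum risk classification, quadratic decision boundaries, Bayes consistency, total positivity

## 1. Finding the Minimum Risk Boundary

Reeves [14] studies the soft margin machine with squared slack variables and the kernel $(s^Tx+1)^2$, and asserts that it finds the discriminant function of minimum error. The evidence offered includes simulations on normal classes with hyperbolic, elliptical and parabolic boundaries. The assertion is plausible, because the log-likelihood ratio of two normal classes lies in the space that the machine searches. Kon [7] motivates the quadratic machine in the same way.

Existing theory does not decide the matter. Minimizing either loss over all functions gives the Bayes rule [11], and universal kernels inherit this property [16], but the polynomial kernel is not universal. Losses matched to the logistic link recover a correctly specified log-likelihood ratio [2], but the two hinge losses are not matched to it. The hinge loss can miss a Bayes rule that it is able to represent, as a specially built distribution in [1] shows.

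The closest positive result is that of Koo, Lee, Kim and Park [8]: for equally likely normal classes with a common covariance matrix, the linear machine converges to Fisher's rule. Lee and Wang [10] compute its efficiency, and Chang, Park and Yan [3] give conditions for slope consistency in linear binary choice models. We know of no corresponding result for curved boundaries.

*So, for which pairs of normal classes does the quadratic machine find the minimum risk boundary?*

We show that a curved boundary is found only if it has the form $a|z'|^2-b|z''|^2=\text{const}$ in principal coordinates, with $a,b>0$ and both classes centered at the origin. In particular, no ellipse or parabola is ever found. We also construct pairs for which the machine succeeds although no affine map exchanges the classes.

The proof turns the optimality conditions into a multiple zero of a function of one variable, and then counts zeros. It uses total positivity [6] and its connection with Hermitian random matrices [13, 5]. It also uses an idea of Simon [15] and Kwaśnicki [9], who split a density into a Pólya frequency function and a mixture of exponentials. Section 5 compares a density with its reflection, as in classical work on skewness [12].

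### 1.1 Outline of the Paper

Section 2 derives the multiple zero. Sections 3 and 4 show that its multiplicity is at most three. Section 5 excludes the ellipsoidal boundaries that survive this count, and Section 6 constructs the successful pairs. The results are assembled in Theorem 7.1. Sections 8 and 9 say what has been settled and what has not.

### 1.2 Preliminary Remarks

The classes are equally likely. Their densities $p_1\ne p_2$ are those of nondegenerate laws $N(\mu_j,\Sigma_j)$ on $\mathbb R^d$, and $L=\log(p_1/p_2)$. The space of polynomials of degree at most two is $\mathcal P$. The loss is $(1-t)_+^\nu$, with $\nu=1$ for the usual machine and $\nu=2$ for that of [14].

We write $\partial=d/dt$, $x_+^0=1_{x>0}$, and $\hat f(s)=\int e^{st}f(t)\,dt$.

## 2. Equilibrium Conditions of the Machine

### 2.1 Exact Pairs

Given $N$ independent labeled observations and a fixed $C>0$, the machine minimizes
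$$\tfrac12\|f\|^2+\tfrac C\nu\sum_i(1-y_if(x_i))_+^\nu$$
over $\mathcal P$. Here $\|\cdot\|$ is the kernel seminorm, which ignores the intercept. After division by $CN/\nu$, this objective converges almost surely to
$$R(f)=\tfrac12\int\big[(1-f)_+^\nu\,p_1+(1+f)_+^\nu\,p_2\big].$$

**Definition 2.1.** The pair $(p_1,p_2)$ is *exact* if the sign of some minimizer of $R$ over $\mathcal P$ attains the Bayes error.

**Lemma 2.2.** *A pair is exact if and only if $L/T$ minimizes $R$ for some $T>0$. For an exact pair, the error of the machine tends almost surely to the Bayes error. For any other pair, its lower limit is almost surely larger than the Bayes error.*

**Proof.** Suppose that $f,f_0\in\mathcal P$, that $f_0$ takes both signs, and that $ff_0\ge0$. On a line where $f_0$ takes both signs, its zeros are simple and are also zeros of $f$. Hence $f=cf_0$ on that line, with $c\ge0$. Turning the line about a point where $f_0>0$ gives $f=cf_0$ on an open set, and so everywhere. Taking $f_0=L$ proves the first claim.

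The function $R$ is convex and coercive, and it decreases from $0$ in the direction $L$. Its minimizers therefore form a compact set that omits $0$. Convex functions that converge pointwise converge locally uniformly, so the sample solutions approach this set. The error is continuous on $\mathcal P\setminus\{0\}$. It remains to show that the minimizer $f_0=L/T$ of an exact pair is unique.

For $\nu=2$, $R$ is strictly convex. For $\nu=1$, stationarity in the directions $1$ and $L$ gives $\int_{f_0>1}p_1=\int_{f_0<-1}p_2>0$. Another minimizer $f$ must satisfy $(f\pm1)(f_0\pm1)\ge0$. By the first paragraph, $f\pm1=c_\pm(f_0\pm1)$, which forces $f=f_0$. ∎

### 2.2 Principal Coordinates

The problem is affinely invariant. Choose coordinates in which $\sqrt{p_1p_2}$ is proportional to the density of a standard normal vector $Z$, and in which
$$L=u_0+\sum_i(a_iz_i^2+l_iz_i).$$
Then $|a_i|<1$, and the eigenvalues of $\Sigma_2^{-1}\Sigma_1$ are $(1+a_i)/(1-a_i)$. The means agree exactly when all $l_i$ vanish. Expectations below refer to $Z$. Since $p_1$ and $p_2$ have equal mass,
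$$E\sinh(L/2)=0.\tag{2.1}$$

Define the odd function
$$g(t)=(T-t)_+^{\nu-1}e^{t/2}-(T+t)_+^{\nu-1}e^{-t/2}.$$
Differentiating $R$ at $L/T$ shows that a pair is exact if and only if, for some $T>0$,
$$E[q(Z)\,g(L)]=0\qquad\text{for all }q\in\mathcal P.\tag{2.2}$$

Put $\chi(t)=g(t)/(2\sinh(t/2))$. On $(0,T)$ it equals $1$ if $\nu=1$, and the decreasing concave function $T-t\coth(t/2)$ if $\nu=2$. It is negative on $(T,\infty)$. Under (2.2), the choice $q=L$ shows that $\chi$ is positive somewhere. So there is $\tau>0$ with
$$g>0\text{ on }(0,\tau),\qquad g<0\text{ on }(\tau,\infty).\tag{2.3}$$
Here $T=\tau$ if $\nu=1$, and $T=\tau\coth(\tau/2)>2$ if $\nu=2$.

### 2.3 The Order of a Pair

For each distinct value $a$ among the $a_i$, let $m_a$ be its multiplicity. Set $\epsilon_a=1$ if $l_i\ne0$ for some $i$ with $a_i=a$, and $\epsilon_a=0$ otherwise.

**Definition 2.3.** Let $P(s)=\prod_{a\ne0}(1-2as)^{1+\epsilon_a}$. The *order* of the pair is $D=\deg P+2\epsilon_0$.

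A *gamma variable* with rate $\theta$, shape $\alpha$ and noncentrality $\lambda\ge0$ has transform proportional to $(\theta-s)^{-\alpha}e^{\lambda/(\theta-s)}$. Let $h$ be the density with
$$\hat h(s)=E[e^{sL}]/P(s).$$
It is the density of a sum of independent terms:

- a constant;
- a normal variable, if $\epsilon_0=1$;
- for each $a\ne0$, a gamma variable taken with the sign of $a$, with rate $1/(2|a|)>\frac12$ and shape $m_a/2+1+\epsilon_a$, which is central exactly when $\epsilon_a=0$.

Put
$$G(u)=\int g(t)h(t-u)\,dt=\frac1{2\pi}\int\hat g(-i\xi)\hat h(i\xi)e^{i\xi u}\,d\xi.\tag{2.4}$$
The last integrand is $O(|\xi|^{-D-3/2})$, so $G\in C^D$.

**Lemma 2.4.** *The derivatives $h,h',\dots,h^{(D)}$ are integrable. If (2.2) holds, then $G^{(j)}(0)=0$ for $0\le j\le D$. The converse holds when all $l_i$ vanish.*

**Proof.** For small real $s$, weighting by $e^{sL}$ makes the coordinates independent and normal, with means $sl_i/(1-2a_is)$ and variances $1/(1-2a_is)$. Consider the linear space of functions $E[qe^{sL}]/E[e^{sL}]$, $q\in\mathcal P$. It contains $1$, each $(1-2as)^{-1}$, each $(1-2as)^{-2}$ with $\epsilon_a=1$, and also $s$ and $s^2$ if $\epsilon_0=1$. When all $l_i$ vanish, these functions span it.

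By partial fractions, their span is that of $s^j/P(s)$, $0\le j\le D$. Hence $(-\partial)^jh$ is the density of $L$ under the signed weight $q(Z)$, for a suitable $q\in\mathcal P$. All three claims follow. ∎

## 3. Total Positivity of Sums of Gamma Variables

Convolution with a Pólya frequency function of order four does not add to three changes of sign [6]. A gamma density has this order if its shape is an integer or is at least $3$. The density $h$ may also contain the shapes $3/2$ and $5/2$. Lemma 3.2 shows that these are harmless behind a suitable variable of smaller rate.

**Definition 3.1.** A *chain* is a sum of independent gamma variables with rates $\theta_1<\dots<\theta_r$, shapes $\alpha_j>1$ and noncentralities $\lambda_j$, such that either $\alpha_1\ge3$, or $\alpha_1=2$ and $\lambda_1=0$.

**Lemma 3.2.** *Let $k$ be the density of a sum of independent terms, each a constant, a normal variable, a chain, or the negative of a chain. Then*
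$$\det[k(t_i-y_j)]_{i,j=1}^4\ge0\qquad(t_1<\dots<t_4,\ \ y_1<\dots<y_4).$$

**Proof.** Say that a law with transform $\hat k$ *lifts* if $S\mapsto\det\hat k(iS)$ is the characteristic function of a random Hermitian $4\times4$ matrix. This property is preserved by affine maps, independent sums and weak limits. Normal laws lift to the Gaussian unitary ensemble. Exponential laws lift to $\zeta\zeta^*$, with $\zeta$ a complex normal vector. We show that chains lift.

Call a series *Schur-positive* if it is a nonnegative combination of Schur polynomials $s_\pi$ in the eigenvalues of a matrix. Products of such series are Schur-positive. So are $e^{c\operatorname{tr}X}$ and $\det(I-cX)^{-1}$ for $c\ge0$. For $A>3$ and $Y=(\theta-iS)^{-1}$, we use the formula [4, Chapter XI]
$$\int_{X>0}e^{-\operatorname{tr}(Y^{-1}X)}(\det X)^{A-4}s_\pi(X)\,dX=c_0\prod_{j=1}^4\Gamma(A+\pi_j-j+1)\,(\det Y)^As_\pi(Y),$$
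where $c_0>0$ is absolute. It gives two descriptions of one class $\mathcal C(\theta,A)$ of laws on positive definite matrices:

1. the density is $e^{-\theta\operatorname{tr}X}(\det X)^{A-4}$ times a Schur-positive series in $X$;
2. the characteristic function is $(\det Y)^A$ times a Schur-positive series in $Y$ that converges at $Y=I/\theta$.

By the first description, $\mathcal C(\theta,A)\subset\mathcal C(\theta',A)$ for $\theta'>\theta$. By the second, multiplying the characteristic function by $(\det Y)^\alpha e^{\lambda\operatorname{tr}Y}$ and normalizing maps $\mathcal C(\theta,A)$ into $\mathcal C(\theta,A+\alpha)$. Thus, once an initial part of a chain lifts into $\mathcal C$ at its largest rate, the remaining variables can be added one at a time.

If $\alpha_1>3$, the first variable is such an initial part. The case $\alpha_1=3$ follows by a limit. If $\alpha_1=2$ and $r=1$, the chain is a sum of two exponentials. If $\alpha_1=2$ and $r\ge2$, take $Y=(\theta_2-iS)^{-1}$. The first two variables give a multiple of
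$$(\det Y)^{2+\alpha_2}\det\big(I-(\theta_2-\theta_1)Y\big)^{-2}e^{\lambda_2\operatorname{tr}Y},$$
which belongs to $\mathcal C(\theta_2,2+\alpha_2)$.

So $k$ lifts to a matrix $X$. The last step is standard; compare [13, 5]. Let $U$ be an independent Haar unitary matrix, and let $\Delta$ be the Vandermonde product. For $S$ with eigenvalues $s_j$, the Harish-Chandra–Itzykson–Zuber formula reads
$$E\,e^{i\operatorname{tr}(SU\operatorname{diag}(t)U^*)}=\frac{12\det[e^{is_jt_l}]}{\Delta(is)\Delta(t)}.$$
Together with the Cauchy–Binet formula, it shows that $X+U\operatorname{diag}(y)U^*$ has the same Fourier transform as the invariant signed measure with eigenvalue density
$$\frac{\Delta(t)\det[k(t_i-y_j)]}{4!\,\Delta(y)}.$$
This density is therefore nonnegative. ∎

## 4. Counting the Zeros

Throughout Sections 4 and 5 we assume (2.2).

### 4.1 Three Changes of Sign

To turn the gamma variables in $h$ into chains, we may have to raise one shape on each side by $1/2$. This costs half a derivative of $g$ on each side. Lemma 4.1 will show that $g$ can bear the cost.

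**Lemma 4.1.** *Let $\kappa$ be a nonzero mixture, by a finite positive measure, of the functions*
$$e^{-\vartheta t}1_{t\ge0}+e^{\vartheta't}1_{t<0},$$
*with $\vartheta,\vartheta'$ in a compact subset of $[\frac12,\infty)$. Put $\gamma=(1-4\partial^2)(g*\kappa)$. Then $\gamma>0$ on $(-\infty,-T)$, $\gamma<0$ on $(T,\infty)$, and $(1-4\partial^2)^{\nu-1}\gamma$ is strictly increasing on $(-T,T)$. Consequently there are $t_1\le t_2\le t_3$ such that $\gamma(t)\prod_i(t_i-t)\ge0$ for $t\ne\pm T$.*

**Proof.** The first three properties are preserved by mixing, so it suffices to check them for a single function. By reflection, the claim for $t<-T$ follows from that for $t>T$. Superscripts indicate $\nu$. Differentiation gives
$$\gamma^{[1]}(t)=2e^{T/2}\big[(\kappa+2\kappa')(t-T)-(\kappa-2\kappa')(t+T)\big],\tag{4.1}$$
$$\gamma^{[2]}(t)=4(g^{[1]}*\kappa)(t)-4e^{T/2}\big[\kappa(t-T)-\kappa(t+T)\big].\tag{4.2}$$
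The claims for $\nu=1$ can be read from (4.1), since $\vartheta,\vartheta'\ge\frac12$. On $(-T,T)$,
$$(1-4\partial^2)\gamma^{[2]}=4\gamma^{[1]}+4e^{T/2}\big[(4\vartheta'^2-1)e^{\vartheta'(t-T)}-(4\vartheta^2-1)e^{-\vartheta(t+T)}\big],$$
which is strictly increasing. For $t>T$, discard the negative contribution of $g^{[1]}$ on $(T,\infty)$. This gives
$$\tfrac14e^{\vartheta t}\gamma^{[2]}(t)<\Big(\frac1{\vartheta+1/2}-1\Big)e^{(\vartheta+1/2)T}-\int_{-T}^Te^{(\vartheta-1/2)y}dy+e^{-(\vartheta-1/2)T}\le1-2T.$$
The right side is negative because $T>2$.

For the last assertion, it suffices to rule out the signs $-,+,-,+$ at four increasing points. Such points would lie in $(-T,T)$. For $\nu=1$ this contradicts monotonicity. For $\nu=2$, $\gamma$ would have a positive local maximum followed by a negative local minimum. Then $\gamma-4\gamma''$ would pass from positive to negative, again a contradiction. ∎

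### 4.2 The Order of an Exact Pair

**Theorem 4.2.** *An exact pair has order $D\le2$. If $D=2$, then $uG(u)<0$ for every $u\ne0$.*

**Proof.** Assume $D\ge2$, and let $\Lambda_jF=F^{(j)}(0)$ for $j=0,1,2$. If $D\ge3$, let $\Lambda_3F=F'''(0)$. If $D=2$, suppose that $G(u_1)=0$ for some $u_1\ne0$, and let $\Lambda_3F=F(u_1)$. In either case all four functionals annihilate $G$. We derive a contradiction.

*Factorization.* Among the gamma variables that enter $h$ with a plus sign, take the one of smallest rate $\theta_+$. If its shape is not an integer, raise it by $\frac12$. Do the same for the minus sign, and call the resulting density $k$. Every shape is at least $3/2$, and every noncentral shape is at least $5/2$. So each nonempty side becomes a chain, and Lemma 3.2 applies to $k$.

We have $\hat h(s)=\hat k(s)\phi_+(s)\phi_-(-s)$, where $\phi_\pm(s)$ is $1$ or $(1-s/\theta_\pm)^{1/2}$. Cauchy's formula gives
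$$\frac{\phi_\pm(s)}{1-2s}=\int_{[1/2,\infty)}\frac{\omega_\pm(d\vartheta)}{\vartheta-s},$$
with $\omega_\pm$ positive. It has an atom $\frac12\phi_\pm(\frac12)$ at $\frac12$. If $\phi_\pm\ne1$, it also has density $(\vartheta/\theta_\pm-1)^{1/2}/(\pi(2\vartheta-1))$ on $(\theta_\pm,\infty)$.

Define $\kappa_N$ by
$$\hat\kappa_N(-s)=\int_{[1/2,N]}\frac{\omega_+(d\vartheta)}{\vartheta-s}\int_{[1/2,N]}\frac{\omega_-(d\vartheta)}{\vartheta+s}.$$
By partial fractions, $\kappa_N$ is a mixture as in Lemma 4.1. Let $\gamma_N$ be the corresponding function, and let $\varphi_N$ be the $N(0,1/N)$ density. Put
$$G_N(u)=\int\gamma_N(t)\,(k*\varphi_N)(t-u)\,dt.$$
This is (2.4) with $\hat h(s)$ replaced by $(1-4s^2)\hat\kappa_N(-s)\hat k(s)\hat\varphi_N(s)$. On the imaginary axis the replacement tends to $\hat h$. Its modulus is at most $|\hat h|$, because truncation shrinks both the real and the imaginary part of each integral. Hence $\Lambda_jG_N\to\Lambda_jG=0$.

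*Test functions.* The functions $f_j(t)=\Lambda_j[k(t-\cdot)]$ are integrable by Lemma 2.4, and their transforms show that they are linearly independent. Taking difference quotients in Lemma 3.2 shows that $\det[f_j(t_i)]$ has one weak sign for almost all $t_1<\dots<t_4$.

The Gauss kernel is strictly totally positive. By Cauchy–Binet, $\det[(f_j*\varphi_N)(t_i)]$ therefore never vanishes at distinct points. Fixing three of the points produces a combination of the $f_j*\varphi_N$ that changes sign exactly there. Coincident points are handled by normalizing the coefficients and taking a limit. Lemma 4.1 now gives unit vectors $c_N\in\mathbb R^4$ such that
$$v_N=\sum_jc_{N,j}\,f_j*\varphi_N\quad\text{satisfies}\quad v_N\gamma_N\ge0,\qquad\int v_N\gamma_N=\sum_jc_{N,j}\Lambda_jG_N\to0.$$

*The limit.* Along a subsequence, $v_N$ converges almost everywhere to a nonzero combination $v$ of the $f_j$. The functions $\kappa_N$ converge in $L^1$, and with all derivatives locally uniformly away from $0$. By (4.1) and (4.2), $\gamma_N$ converges away from $\pm T$ to a function $\gamma$.

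This limit keeps the three strict properties in Lemma 4.1, since each added component of the mixture reinforces them. So $\gamma\ne0$ almost everywhere. But Fatou's lemma gives $v\gamma=0$ almost everywhere, a contradiction.

Thus $D=2$, and $G$ has no zero other than $0$. By dominated convergence, $u^{1-\nu}e^{u/2}G(\pm u)\to\mp\hat h(\mp\frac12)$ as $u\to\infty$. This determines the signs. ∎

## 5. Exclusion of Ellipsoidal Boundaries

Theorem 4.2 leaves some pairs whose nonzero $a_i$ all have the same sign. For these, the law of $L$ is skewed, and we show that the skewness is incompatible with (2.2).

### 5.1 Skewed Functions

**Definition 5.1.** An integrable function $v$ is *skewed* if, for some $z\in\mathbb R$, it is nonpositive on $(-\infty,z]$, it is smooth and positive on $(z,\infty)$, and its score $v'/v$ is nonincreasing and convex there.

**Lemma 5.2.** *If $v$ is skewed and $v(\tau)=v(-\tau)>0$, then $\int gv<0$.*

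**Proof.** The function $\log v(t)-\log v(-t)$ is convex on $[0,-z)$ and vanishes at $0$ and $\tau$. So $v(t)-v(-t)$ is nonpositive on $(0,\tau)$ and nonnegative on $(\tau,-z)$. It is positive beyond $-z$. Now use (2.3) and the oddness of $g$. ∎

**Lemma 5.3.** *The following functions are skewed:*

*(a) a gamma density $f$ with rate $\theta$ and shape $\alpha>1$, and $cf-f'$ for every $c>-\theta$;*

*(b) the convolution of an exponential density with a skewed function that vanishes near $-\infty$, provided the result is positive somewhere;*

*(c) the convolution of two central gamma densities with different rates and shapes $\alpha,\beta>1$.*

**Proof.** (a) The product formula for Bessel functions gives the score
$$r(y)=-\theta+\frac{\alpha-1}y+\sum_j\frac1{y+y_j},\qquad y_j>0,$$
with an empty sum in the central case. The function $c-r$ increases from $-\infty$ to $c+\theta$, and its first three derivatives have signs $+,-,+$. Where it is positive, its logarithm therefore has negative second derivative and positive third derivative. Since $cf-f'=(c-r)f$, this proves (a).

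For the other parts we use the following observation. Suppose that $V>0$ on $(z,\infty)$, that $V(z+)=0$, and that the score $\varrho$ of $V$ satisfies $\varrho'''\ge B\varrho''$ with $B$ continuous. Then $\varrho''\ge0$. Indeed, if $\varrho''<0$ at one point, then $\varrho''<0$ at all earlier points. The concave function $\varrho$ would be bounded above near $z$, contradicting $V(z+)=0$.

(b) After multiplication by an exponential, which only shifts scores, the convolution is the primitive $V$ of a function $v$ with a nonincreasing convex score $r$. It is nonpositive up to some point and positive afterwards. Where $V>0$, we have $\varrho>0$ and $\varrho'=\varrho(r-\varrho)$. Log-concavity of $v$ gives $rV\le v$, so $\varrho'\le0$. Two differentiations give
$$\varrho'''=\Big(\frac{3\varrho'}\varrho-\varrho\Big)\varrho''+\varrho r''-\frac{2\varrho'^3}{\varrho^2},$$
and the observation applies.

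(c) After multiplication by an exponential and scaling, the convolution is
$$V(y)=\int_0^y(y-x)^{\alpha-1}x^{\beta-1}e^{-x}dx=y^{\alpha+\beta-1}\int_0^1(1-x)^{\alpha-1}x^{\beta-1}e^{-yx}dx.$$
The first form shows that $\varrho\ge0$ and $\varrho'\le0$. The second shows that $(y\varrho)'=y\operatorname{Var}x-Ex\ge-1$, with moments taken under the normalized integrand. Kummer's equation gives
$$y(\varrho'+\varrho^2+\varrho)=(\alpha+\beta-2)\varrho+\alpha-1.$$
Differentiating twice,
$$y\varrho'''+[y(2\varrho+1)+4-\alpha-\beta]\varrho''=-2\varrho'\,[(y\varrho)'+1+\varrho]\ge0.$$
The observation applies again. ∎

### 5.2 Pairs of Order Two

**Lemma 5.4.** *If an exact pair has order two and $\Sigma_1\ne\Sigma_2$, then the $a_i$ take both signs.*

**Proof.** Suppose not. After exchanging the classes, all $a_i\ge0$. Then $h$ is a translate of one gamma density, or of the convolution of two central ones. It is continuous, and it is skewed by Lemma 5.3. It is positive on $(\min L,\infty)$, which contains $[0,\infty)$.

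Suppose first that $h(\tau)\ge h(-\tau)$. As $h$ is eventually strictly decreasing, there is $u\le0$ with $h(\tau-u)=h(-\tau-u)>0$. Lemma 5.2 gives $G(u)<0$. This contradicts $G(0)=0$ and Theorem 4.2.

Suppose next that $h(\tau)<h(-\tau)$. Let $\theta$ be the smallest rate in $h$. If there are two gamma factors and the shape at rate $\theta$ is not an integer, lower that shape by $\frac12$ and call the result $f$. Otherwise let $f=h$.

The density $f$ is log-concave, and $h$ is its convolution with a law on $[0,\infty)$. So $h/f$ is nondecreasing, and $f(\tau)<f(-\tau)$. The score $r$ of $f$ is strictly decreasing and is at least $-\theta$.

Put $v=cf-f'$. The difference $v(\tau)-v(-\tau)$ is positive at $c=r(-\tau)$ and negative for large $c$. Hence $v(\tau)=v(-\tau)>0$ for some $c>-\theta$. For one factor, $v$ is skewed by Lemma 5.3(a). For two, apply (a) to the factor of larger rate, and then apply (b) to each exponential in the other factor. Lemma 5.2 gives $\int gv<0$.

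If $f=h$, however, then $\int gv=cG(0)+G'(0)=0$. Otherwise $\hat v$ is a positive multiple of $[(c+\theta)p^{1/2}-p^{3/2}]\hat h$, where $p=\theta-s$. Insert
$$p^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-py}}{y^{3/2}}\,dy,\qquad p^{3/2}=\frac3{4\sqrt\pi}\int_0^\infty\frac{e^{-py}-1+py}{y^{5/2}}\,dy$$
into the Fourier integral for $\int gv$. The decay noted after (2.4) justifies Fubini's theorem. Since $G(0)=G'(0)=0$, we find that $\int gv$ is a positive multiple of
$$-\int_0^\infty G(y)e^{-\theta y}\big[(c+\theta)y^{-3/2}+\tfrac32y^{-5/2}\big]dy.$$
This is positive by Theorem 4.2. Both cases give a contradiction. ∎

### 5.3 Pairs of Order One

**Lemma 5.5.** *No pair of order one is exact.*

**Proof.** We may take $L=a(z_1^2+\dots+z_m^2)-w$ with $0<a<1$. By (2.1), $w=m\operatorname{artanh}a$. The density of $L$ is $\rho(t)\propto(t+w)^{m/2-1}e^{-t/2a}$ on $(-w,\infty)$. By (2.1) and (2.2),
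$$\int g\rho=\int tg\rho=\int\sinh(t/2)\,\rho=0.$$
On $(0,w)$ we have $\log(\rho(t)/\rho(-t))=(m-2)\operatorname{artanh}(t/w)-t/a$, which is negative if $m\le2$ and strictly convex if $m\ge3$. With the third identity, this gives $t_0\in(0,w]$ such that $\rho(t)-\rho(-t)$ is negative on $(0,t_0)$ and positive beyond $t_0$.

If $\tau\ge t_0$, then $g-2\chi(t_0-)\sinh(t/2)$ is nonnegative on $(0,t_0)$, nonpositive afterwards, and negative beyond $T$. Its integral against $\rho$ is negative, a contradiction.

If $\tau<t_0$, choose $c\in(0,1/\tau)$ so that $(1+ct)\rho$ takes equal values at $\pm\tau$. This function is skewed if $m\ge2$ or $cw\ge1$, and then Lemma 5.2 gives a contradiction.

There remains the case $m=1$, $cw<1$. Now $v=(w+t)\rho$ satisfies $v(\tau)>v(-\tau)$. The function $\log(v(t)/v(-t))=\operatorname{artanh}(t/w)-t/a$ is strictly convex on $[0,w)$ and vanishes at $0$ and $aw$. So $aw<\tau<w$. Moreover,
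$$B(t)=e^{t/2a}\big(v(t)-v(-t)\big)\propto\sqrt{w+t}\,\big(1-v(-t)/v(t)\big)$$
is negative on $(0,aw)$, and is positive and increasing afterwards. Therefore
$$0=\int gv<B(\tau)\,I,\qquad I=\int_{aw}^\infty g(t)e^{-t/2a}dt.$$

We show that $I<0$. Since $a=\tanh w$, the function $\sinh(t/2)e^{-t/2a}$ increases on $(0,2w)$, and
$$\ell:=\tau-aw<\frac{2w}{e^{2w}+1}.$$
For $\nu=2$, we have $T-\tau=2\tau/(e^\tau-1)>\ell$. Concavity gives $\chi(\tau+y)\le-\chi(\tau-y)$ for $0<y<\ell$. The part of $I$ over $(\tau-\ell,\tau+\ell)$ is thus nonpositive, and the rest is negative. For $\nu=1$, we have $T=\tau<w$, and
$$e^{T/2+T/2a}I\le\ell(e^T-1)-\frac{2a}{1+a}<e^{-2w}(e^w-1)(2w-e^w-1)<0.\qquad∎$$

## 6. Construction of Exact Pairs

A pair has *type* $(m,n)$, with $m,n\ge1$, if in principal coordinates
$$L=a|z'|^2-b|z''|^2+u_0,\qquad 0<a,b<1,$$
where $z'$ and $z''$ are disjoint blocks of $m$ and $n$ coordinates. Such an $L$ comes from a pair exactly when (2.1) holds, that is, when
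$$u_0+m\operatorname{artanh}a-n\operatorname{artanh}b=0.\tag{6.1}$$

### 6.1 Symmetric Pairs

The first part of Lemma 6.1 is the quadratic form of the result in [8].

**Lemma 6.1.** *Every pair with $\Sigma_1=\Sigma_2$ is exact. So is every pair of type $(m,m)$ with $a=b$.*

**Proof.** Here $L=l_1z_1$ or $L=a(|z'|^2-|z''|^2)$. Minimize $R$ along the ray through $L$. This gives $T>0$ with $E[Lg(L)]=0$.

The orthogonal projection of $g(L)$ onto $\mathcal P$ is fixed by the orthogonal maps that fix $L$, and is negated by those that negate $L$. In both cases this forces it to be a multiple of $L$. It is also orthogonal to $L$, so it vanishes. This is (2.2). ∎

### 6.2 Sporadic Pairs

When $m\ne n$, no affine map exchanges the classes. Exactness then asks four unknowns $(a,b,u_0,T)$ to satisfy four equations.

**Theorem 6.2.** *For all but finitely many $(m,n)$ with $1\le m<n$, there is an exact pair of type $(m,n)$. These pairs can be chosen so that $ma^4+nb^4\to10$ as $m\to\infty$.*

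**Proof.** Put $\alpha=m/2+1$ and $\beta=n/2+1$. Then $\hat h(i\xi)=Ae^{i\Theta}$, and $\hat g(i\xi)$ is a nonzero constant multiple of $H$, where
$$A=(1+4a^2\xi^2)^{-\alpha/2}(1+4b^2\xi^2)^{-\beta/2},$$
$$\Theta=u_0\xi+\alpha\arctan2a\xi-\beta\arctan2b\xi,$$
$$H=(1+4\xi^2)^{-\nu/2}\sin(T\xi-\nu\arctan2\xi).$$
By Lemma 2.4, we must solve (6.1) together with
$$\int HA\sin\Theta\,d\xi=\int\xi HA\cos\Theta\,d\xi=\int\xi^2HA\sin\Theta\,d\xi=0.\tag{6.2}$$

Every infinite family of types has a subsequence of one of two kinds. It suffices to find solutions far along each.

(i) $m\to\infty$ and $(\alpha/\beta)^{1/3}\to\ell\in[0,1]$. We let $\alpha a^4$ range over $[1,6]$.

(ii) $m$ is fixed and $n\to\infty$. We let $a$ range over a fixed compact interval in $(0,1)$, chosen below.

*Change of variables.* Put
$$b_0=a(\alpha/\beta)^{1/3},\qquad\delta=a-b_0>0,\qquad\sigma^2=4(\alpha a^2+\beta b_0^2).$$
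In both cases $\alpha a^4$ is bounded above and away from zero. Hence $\sigma^2\ge4\beta^{1/3}(\alpha a^4)^{1/2}\to\infty$. For $(x,y,z)\in[-1,1]^3$, define $b,u_0,T$ by
$$\tfrac83(\alpha a^3-\beta b^3)=\frac{\delta y}\sigma,\qquad u_0+2(\alpha a-\beta b)=\frac{\delta x}{\sigma^3},\qquad T=2\nu+\frac{z-8\nu}{\sigma^2}.$$
All estimates below are uniform on the resulting four-dimensional box. We have $b=b_0(1+O(\delta/\sigma))$ and $a-b=\delta(1+O(1/\sigma))$. In particular, $0<b<a<1$ and $T>0$ eventually.

*The three integrals.* Write
$$\arctan t=t-\frac{t^3}3+t^3j(t^2),\qquad j(v)=\int_0^1\frac{vr^4}{1+vr^2}\,dr.$$
Then $j(0)=0$ and $0\le j'\le\frac15$. The remainder of $\Theta$ after its cubic term is
$$8\xi^3\big[\alpha a^3\big(j(4a^2\xi^2)-j(4b^2\xi^2)\big)+(\alpha a^3-\beta b^3)j(4b^2\xi^2)\big]=O(\delta|\xi|^5).$$
With $\xi=\eta/\sigma$, it follows that
$$\frac{\sigma^4}\delta\Theta\to x\eta-y\eta^3,\qquad\sigma^3H\to z\eta+\frac{8\nu}3(\eta^3-3\eta),\qquad A\to e^{-\eta^2/2}.$$
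The first two expressions are bounded by a fixed polynomial in $|\eta|$. Since $\log(1+a^2t)\ge a^2\log(1+t)$, and likewise for $b$, we eventually have $A\le(1+4\eta^2/\sigma^2)^{-\sigma^2/9}$. This bound decreases with $\sigma$, so dominated convergence applies.

Multiply the integrals in (6.2) by $\sigma^8/\delta$, $\sigma^5$ and $\sigma^{10}/\delta$ respectively, and divide by $\sqrt{2\pi}$. They converge uniformly to
$$\Big(z(x-3y)-16\nu y,\quad z,\quad z(3x-15y)+16\nu(x-10y)\Big).\tag{6.3}$$
This map vanishes only at the origin, where its Jacobian is nonsingular.

*The fourth equation.* Let $J(a)=(\operatorname{artanh}a-a)/a^3=\frac13+\frac{a^2}5+\cdots$. The left side of (6.1), divided by $2\delta$, equals
$$\frac{\alpha a^3\,(J(a)-J(b))-(\operatorname{artanh}a-\operatorname{artanh}b)}{a-b}+O(1/\sigma).$$
In case (i) this tends to $\alpha a^4(1+\ell)/5-1$, which is negative at $\alpha a^4=1$ and positive at $\alpha a^4=6$. In case (ii), $b\to0$, and the limit is
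$$\frac{(\alpha-1)\operatorname{artanh}a-\alpha(a+a^3/3)}a.$$
This tends to $-1$ as $a\to0$ and to $+\infty$ as $a\to1$. Choose the interval so that the signs at its ends are opposite.

The limiting map on the box is the product of (6.3) with a function of one variable that has opposite signs at the ends of its interval. It has no zero on the boundary, and its Brouwer degree is $\pm1$. By uniform convergence, the original system has a solution in the box far along the sequence.

In case (i), all such solutions satisfy $\alpha a^4(1+\ell)\to5$ and $\beta b^4=\ell\alpha a^4+o(1)$. Since $a,b\to0$, this gives $ma^4+nb^4\to10$, whatever the value of $\ell$. ∎

## 7. The Classification of Exact Pairs

**Theorem 7.1.** *Consider the support vector machine with kernel $(s^Tx+1)^2$ and the hinge or squared hinge loss. Let the two classes be distinct, equally likely, nondegenerate normal laws on $\mathbb R^d$. If the error of the machine converges to the Bayes error, then one of the following holds:*

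1. *$\Sigma_1=\Sigma_2$;*
2. *$\mu_1=\mu_2$, and $\Sigma_2^{-1}\Sigma_1$ has exactly one distinct eigenvalue above $1$ and exactly one below $1$.*

*Conversely, the error converges almost surely to the Bayes error for every pair in case 1. In case 2, let $m$ and $n$ be the two multiplicities. Convergence holds whenever $m=n$ and the two eigenvalues are reciprocal. For all but finitely many $(m,n)$, it holds for some pair with those multiplicities, in every dimension $d\ge m+n$.*

**Proof.** By Lemma 2.2, convergence is equivalent to exactness. An exact pair has order two, by Theorem 4.2 and Lemma 5.5. If $\Sigma_1\ne\Sigma_2$, Lemma 5.4 gives both a positive and a negative value among the $a_i$. These two values already contribute $2$ to the order. So there are no other nonzero values, and all $l_i$ vanish. This is case 2.

The converse statements follow from Lemma 6.1 and Theorem 6.2, exchanging the classes when $m>n$. ∎

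### 7.1 Classes with Different Means

**Corollary 7.2.** *If $\mu_1\ne\mu_2$, or if $d=1$, the machine is Bayes consistent if and only if $\Sigma_1=\Sigma_2$.*

**Proof.** Case 2 of Theorem 7.1 is impossible under either hypothesis. ∎

The four curved examples in Sections 8 and 18 of [14] have different means and different covariance matrices. On each of them, the polynomial kernel machine therefore has a limiting error strictly above the minimum. The two examples in Section 13 of [14] have a common covariance matrix and are exact.

## 8. Major Findings

For equally likely normal classes with different means, the question is settled completely. The quadratic machine finds the minimum risk boundary exactly when that boundary is a hyperplane. For equal means, the possible exceptions are confined to the two-parameter families of type $(m,n)$, and all but finitely many of these families contain an exact pair.

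We have not counted the exact pairs within a given type, or decided the finitely many types that Theorem 6.2 may omit. We have also not estimated the positive excess error of the other pairs. It may be too small to see in a simulation.

## 9. New Insights

For the logistic loss, the function that plays the part of $g$ vanishes identically at $f=L$, so every pair is exact. For the hinge losses, $g$ changes sign three times, and this allows only three independent conditions to be met. Each distinct eigenvalue other than $1$ adds a condition, and so does each eigenspace in which the means differ. That count is why the exceptions are so few.

The count also leaves room for exceptions that symmetry does not explain. For the pairs of Theorem 6.2, the limit $\sum_ia_i^4\to10$ is the same for both losses. It comes from (6.1), the requirement that the two classes have equal mass.
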